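# Worst-Case Conservatism of Decentralized Invariant Sets with Limited Interfaces for Constrained Cascade Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of the conservatism of locally computed invariant sets can be removed by letting neighboring subsystems share variables. Consider box-constrained chains of $M$ stable linear subsystems of order at most $n$, with $n\ge4$, in which every segment has peak-to-peak gain at most $K\ge2$. If a convex robust invariant set may share $d$ real variables across each link, the tolerated disturbance is, in the worst case, smaller than the centralized one by the factor $K^{\Theta(nM/(n+d))}$, up to a bounded term in the exponent. The lower bound allows any shared variables and any local shapes. It extends to time-varying tubes and to recursively feasible governors defined by jointly convex constraints. The upper bound is attained by clustering. Without convexity, and for fixed $K$, lower bounds $K^{\Omega(M/B)}$ for $B$-bit interfaces and $K^{\Omega(\sqrt{M/d})}$ for continuous interfaces are also proved. In the cascades used, every state excited from rest by the disturbance is a delayed copy of it.

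## 1. Introduction

A Reference Governor (RG) enforces constraints by modifying the set-point of a stabilized plant [2]. Its usual guarantee is recursive feasibility: once the online problem is feasible, it stays feasible and the constraints hold. Under disturbances, this guarantee rests on a robust invariant set, which for a large plant has to be described locally.

Aghaei, Daeichian and Puig [1] proposed a hierarchical RG for cascade systems. Their Robust Positively Invariant (RPI) sets and output admissible sets are computed one subsystem at a time, with the upstream set acting as a disturbance. They reduce conservatism by tightening the constraints dynamically and exchanging predicted trajectories. This raises the question of how far such exchanges can go. The following is known:

- Products of local sets, as in [1,3], discard all correlations between subsystems. A stable two-way coupled system may have no invariant product set [10]. A stable cascade always has one, so the issue is its size.
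- Larger sets are obtained by sharing scalings, Lyapunov levels or centers [4–7], or by clustering subsystems [8]. When the closed-loop response is confined to a neighborhood, the maximal invariant set itself has a local description [9].
- Data-rate theorems [11,12] bound the communication needed for stabilization or invariance. For linear systems, the critical rate is set by the unstable eigenvalues, which a stable cascade does not have.

These results leave open whether a few well-chosen shared variables suffice for every string-stable cascade. We know of no earlier lower bound that holds for an arbitrary choice of those variables. The contributions of this paper are:

- A cascade with an exact threshold $\ell$ is constructed. Convex sets sharing $\ell$ variables per link lose nothing, while all convex sets and tubes sharing fewer lose a factor exponential in $M$ (Theorem 3.1).
- The worst-case loss of convex RPI sets is determined up to constants in the exponent. In that sense, the procedure of [1] applied to clusters is optimal (Theorem 3.2).
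- Lower bounds are proved for nonconvex sets with digital or continuous interfaces (Theorem 3.3). No matching worst-case upper bounds are claimed for these.
- The convex and digital bounds are transferred to recursively feasible governors, with no assumption on their terminal sets (Theorem 3.4).

The proofs combine the cut-and-paste argument of communication complexity and message-space theory [13,14] with volume counting as in [11]. The first estimate in Lemma 3.2 is an elementary convex relative of Klartag's waist inequalities [15].

Section 2 states the problem. Section 3 gives the constructions and proves the bounds. Section 4 evaluates them on an example, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the maximum norm, $\operatorname{vol}$ is Lebesgue measure, and $\overline A$ is the closure of $A$. For sets, $A\pm A'=\{u\pm u':u\in A,\ u'\in A'\}$. In particular, the minus sign is not the Pontryagin difference.

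## 2. Problem Statement

### 2.1 Problem Definition

Consider the locally stabilized cascade of [1], with one inlet neighbor per subsystem:

$$
\begin{aligned}
z^i(k+1)&=\Phi_{ii}z^i(k)+\Phi_{i,i-1}z^{i-1}(k)+\Gamma_{ii}g^i(k)+\Omega_{ii}w^i(k),\\
y^i(k)&=\Upsilon_{ii}z^i(k),\qquad i=1,\dots,M.
\end{aligned}\tag{1}
$$

Here $z^0=0$ and $g^i$ is the applied reference. In stacked form, $z^+=\Phi z+\Gamma g+\Omega w$, with $\Omega\ne0$. The disturbance satisfies $\|w\|\le\delta$, where $\delta>0$, and the constraint is $\|z\|\le1$.

**Definition 2.1 (Tube).** A *tube* is a sequence of nonempty bounded sets $S_0,S_1,\dots$ such that, for each $z\in S_k$, some $g$ gives $\Phi z+\Gamma g+\Omega w\in S_{k+1}$ for all $\|w\|\le\delta$. An *RPI set* is a constant tube for which $g=0$ can always be used.

**Definition 2.2 (Interface).** An *interface* of a set $S$ at the link between subsystems $i$ and $i+1$ is a representation

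$$S=\bigcup_{m\in\mathcal M}U_m\times V_m,$$

where $U_m$ is a set of upstream states $(z^1,\dots,z^i)$ and $V_m$ is a set of downstream states $(z^{i+1},\dots,z^M)$. Empty factors are allowed. The interface is

1. *convex of dimension $d$* if $\mathcal M=\mathbb R^d$ and $\{(z,m):z\in U_m\times V_m\}$ is convex;
2. *$B$-bit* if $|\mathcal M|\le2^B$;
3. *continuous of dimension $d$* if $\mathcal M=\mathbb R^d$ and some continuous $\mu:S\to\mathbb R^d$ satisfies $z\in U_{\mu(z)}\times V_{\mu(z)}$ for all $z\in S$.

The product sets of [1] have convex interfaces with $d=0$. A sublevel set of a sum of local convex functions has $d=1$, with $m$ the share of the level given to the upstream part. Local sets whose centers and scalings are linked by convex neighbor constraints have $d=O(n)$, where $n$ bounds the subsystem order. Convex constraints on windows of $r$ consecutive subsystems have $d\le n(r-1)$.

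Some regularity is necessary, since one unrestricted real number can encode the entire state.

### 2.2 Local Controllers and Assumptions

**Assumption 2.1.**

1. Each $\Phi_{ii}$ is Schur and has order at most $n$.
2. $\Upsilon_{ii}(I-\Phi_{ii})^{-1}\Gamma_{ii}=I$ and $\Upsilon_{ii}(I-\Phi_{ii})^{-1}\Phi_{i,i-1}=0$.
3. For each $i<M$, suppose subsystems $i+1,\dots,M$ start at rest with zero references and disturbances, and $z^i$ is replaced by any signal bounded by $1$. Then their states are bounded by $K$.

Schur stability and condition 2 are taken from [1]. Condition 3 is string stability: it bounds the gain of every segment, whatever its length. The class of these cascades is denoted by $\mathcal C(M,n,K)$.

### 2.3 Objective

Let $\delta_\infty$ be the supremum of the $\delta$ for which the unit box contains an RPI set. Let $\delta_d$ be the same supremum over RPI sets with a convex interface of dimension $d$ at every link. The objective is to find the worst-case value of the *loss*

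$$\Lambda_d=\delta_\infty/\delta_d\ge1.$$

## 3. Proposed Approach

The lower bounds use a cascade in which a signal travels along two routes of equal delay and is then recombined. The delay is placed early on one route and late on the other. Many samples therefore have their two copies on opposite sides of a link, and a small interface cannot record that all these pairs agree.

### 3.1 Design Model

Fix $K>1$ and positive integers $q,h,J$, and put

$$a=\frac{K+1}2,\qquad b=\frac{K-1}2,\qquad \ell=qh,\qquad L=2h+\ell.$$

Thus $a-b=1$ and $a+b=K$. The cascade $\Sigma(K,q,h,J)$ has $J$ stages of $2h$ subsystems each. Every subsystem has a scalar output state, and a scalar disturbance enters the first one:

$$y^1(k+1)=g^1(k)+w(k),\qquad y^i(k+1)=g^i(k)\quad(i>1).$$

Stage $j$ also contains two delay lines, with registers $x_{j,p}$ and $\tilde x_{j,p}$ for $1\le p\le L$:

$$
\begin{aligned}
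&x_{j,1}^+=\tilde x_{j,1}^+=v_{j-1},\qquad x_{j,p+1}^+=x_{j,p},\qquad \tilde x_{j,p+1}^+=\tilde x_{j,p},\\
&v_0=y^1,\qquad v_j=a\,x_{j,L}-b\,\tilde x_{j,L}.
\end{aligned}\tag{2}
$$

The registers are assigned in order. Each of the first $h$ subsystems of a stage owns one register of $x$ and $q+1$ of $\tilde x$. Each of the last $h$ owns $q+1$ registers of $x$ and one of $\tilde x$. Any length $M\ge2hJ$ is obtained by appending subsystems that have only an output state.

This cascade belongs to $\mathcal C(M,q+3,K)$. Each register is driven from its own subsystem or the preceding one, and $\Phi$ is nilpotent. Condition 2 holds because no state appears on the right of the output equations. For condition 3, a signal bounded by $1$ is bounded by $a+b=K$ after its first recombination. From there on the two lines carry equal values, so later stages only delay it.

Consider which pairs $(x_{j,p},\tilde x_{j,p})$ a link separates. After the $i$-th subsystem of the first half of a stage there are $iq$ such pairs. After the $i$-th subsystem of the second half there are $\ell-iq$. In both cases their positions $p$ are consecutive. At the *middle link* of stage $j$, the vector

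$$X_j=(x_{j,h+1},\dots,x_{j,h+\ell})$$

is downstream, and the corresponding vector $\tilde X_j$ is upstream. By (2), every trajectory satisfies

$$X_{j+1}(k+L)=\tilde X_{j+1}(k+L)=aX_j(k)-b\tilde X_j(k),\qquad j<J,\tag{3}$$

whatever its initial state, references and disturbances.

### 3.2 Splicing and Volume Growth

Three classical results are used.

- **Brunn–Minkowski** [16]. For nonempty compact $A,A'\subset\mathbb R^\ell$, $\operatorname{vol}(A+A')^{1/\ell}\ge\operatorname{vol}(A)^{1/\ell}+\operatorname{vol}(A')^{1/\ell}$. Consequently, among parallel sections of an origin-symmetric convex body, the central one has the largest volume.
- **Krein–Krasnosel'skii–Milman** [17, Lemma IV.2.3]. If $\mathcal V,\mathcal N$ are subspaces of a finite-dimensional normed space and $\dim\mathcal V>\dim\mathcal N$, then some unit vector of $\mathcal V$ has distance $1$ from $\mathcal N$.
- **Borsuk–Ulam** [18]. A continuous odd map from the unit sphere of $\mathbb R^\ell$ to $\mathbb R^e$, with $e<\ell$, has a zero.

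For a tube of $\Sigma$, define

$$P_j=\{v\in\mathbb R^\ell:\text{ some }z\in S_{jL}\text{ has }X_j=\tilde X_j=v\}.$$

Given an interface of $S_{jL}$ at the middle link of stage $j$, define $F_m$ in the same way with $U_m\times V_m$ in place of $S_{jL}$. Then $P_j=\bigcup_mF_m$.

**Lemma 3.1 (Splicing).** *Every tube satisfies $\operatorname{vol}(\overline{P_1})\ge(2\delta)^\ell$. For $j<J$, $P_j\subset P_{j+1}$ and $aF_m-bF_m\subset P_{j+1}$ for every $m$.*

**Proof:** Start at a point of $S_0$ and apply the references supplied by Definition 2.1. Given the past, $g^1(k)+w(k)$ can take any value in an interval of length $2\delta$. At time $L$, both $X_1$ and $\tilde X_1$ list these values at the $\ell$ times $h-1,\dots,h+\ell-2$. Fubini's theorem, applied successively in time order, gives the volume bound.

The inclusion $P_j\subset P_{j+1}$ follows from (3) and $a-b=1$.

Let $v,v'\in F_m$ come from $z,z'\in U_m\times V_m$. The state with the upstream part of $z'$ and the downstream part of $z$ also lies in $U_m\times V_m$. It has $X_j=v$ and $\tilde X_j=v'$. Following the tube for $L$ steps and using (3) gives $av-bv'\in P_{j+1}$. $\square$

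For $0\le d<\ell$, put $\lambda=(K-1)/(K+1)$ and

$$
\gamma=\max\left\{\sup_{0<\rho<1}\frac{K(1-\rho)\rho^{d/\ell}}{1+K\rho},\ \ (1+2\lambda^\ell)^{1/\ell}\right\}>1.\tag{4}
$$

Letting $\rho\to0$ gives $\gamma\ge K$ when $d=0$. Taking $\rho=1/K$ gives

$$\gamma\ge\tfrac12(K-1)K^{-d/\ell}.\tag{5}$$

If $K\ge2$ and $\ell\ge12d$, take $\rho=1/(8K)$. Since $8K\le K^4$ and $5/6\ge K^{-1/3}$,

$$\gamma\ge\tfrac56K(8K)^{-1/12}\ge K^{1/3}.\tag{6}$$

**Lemma 3.2 (Volume growth).** *Let $d<\ell$, and let $R\subset\mathbb R^\ell\times\mathbb R^d$ be a polytope whose projection $P$ on $\mathbb R^\ell$ has nonempty interior. Put $P'=\{av-bv':(v,m),(v',m)\in R\text{ for some }m\}$. Then*

$$\operatorname{vol}(P'-P')\ge\gamma^\ell\operatorname{vol}(P-P).$$

**Proof:** Define the origin-symmetric polytopes

$$C=R-R,\qquad D=P-P,\qquad D'=P'-P',\qquad G=\{u:(u,0)\in C\}.$$

The projection of $C$ on $\mathbb R^\ell$ is $D$. Taking $v=v'$ shows that $P\subset P'$. Each $u\in G$ equals $v-v'$ with $(v,m),(v',m)\in R$, and then $Ku=(av-bv')-(av'-bv)$. Therefore

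$$D\subset D',\qquad KG\subset D'.\tag{7}$$

*i) The first term in (4).* Let $Q$ be the projection of $C$ on $\mathbb R^d$. Work in its span, of dimension $e\le d$, with $\operatorname{vol}(Q)=1$ if $e=0$. Put $t=\rho/(1-\rho)$ and

$$E=C+(\{0\}\times tQ),\qquad A=\{u:(u,0)\in E\}.$$

The section of $E$ over each $u\in D$ contains a translate of $tQ$. The projection of $E$ on the second factor is $(1+t)Q$, and $A$ is its largest section parallel to $\mathbb R^\ell$. Hence

$$t^e\operatorname{vol}(Q)\operatorname{vol}(D)\le\operatorname{vol}(E)\le(1+t)^e\operatorname{vol}(Q)\operatorname{vol}(A).$$

It follows that $\operatorname{vol}(A)\ge\rho^d\operatorname{vol}(D)$.

Let $u\in A$. Then $(u,tm)\in C$ for some $m\in Q$, and $(u',m)\in C$ for some $u'\in D$. Thus $(u-tu',0)\in C-tC=(1+t)C$, so $u\in(1+t)G+tD$. By (7) and convexity,

$$A\subset\left(\frac{1+t}K+t\right)D'=\frac{1+K\rho}{K(1-\rho)}D'.$$

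Taking volumes gives the first bound.

*ii) The second term in (4).* Give $\mathcal Z=\operatorname{span}C$ the norm whose unit ball is $C$. Put

$$\mathcal N=\mathcal Z\cap(\{0\}\times\mathbb R^d),\qquad\mathcal V=\mathcal Z\cap(\mathbb R^\ell\times\{0\}).$$

Since $\mathcal Z$ projects onto $\mathbb R^\ell$, its dimension is $\ell+\dim\mathcal N$. Hence $\dim\mathcal V\ge\dim\mathcal Z-d>\dim\mathcal N$.

Choose a unit vector $(u,0)\in\mathcal V$ at distance $1$ from $\mathcal N$. Then $u\in G$. The unit ball of the quotient $\mathcal Z/\mathcal N$ is $D$, so $u$ lies on the boundary of $D$. Take a linear functional $f$ with $f(u)=1$ and $|f|\le1$ on $D$.

By (7), $D'$ contains the two sets $\pm(1-\lambda)Ku+\lambda D$. Since $(1-\lambda)K-\lambda=1$, they lie in $\{f\ge1\}$ and $\{f\le-1\}$, respectively. Together with $D$, they give $\operatorname{vol}(D')\ge(1+2\lambda^\ell)\operatorname{vol}(D)$. $\square$

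### 3.3 Clustered Computation of RPI Sets

The upper bound applies the sequential procedure of [1] to groups of subsystems.

**Algorithm 1 (Clustered RPI set).**

1. Put $r=2\lfloor d/n\rfloor+1$ and $\eta_0=0$. Divide the cascade into $\lceil M/r\rceil$ consecutive clusters of at most $r$ subsystems.
2. For each cluster $c=1,2,\dots$, let $S^c$ be its reachable set from rest when $g=0$, $\|w\|\le\delta$, and the state of its inlet neighbor is any signal bounded by $\eta_{c-1}$. Put $\eta_c=\sup_{\zeta\in S^c}\|\zeta\|$.
3. Return $S=\prod_cS^c$.

Each $S^c$ is convex, bounded and invariant for the inputs that define it, so $S$ is RPI. Links between clusters need no shared variable. At a link inside a cluster, let $m$ be the state of the shorter side of that cluster. It has at most $n\lfloor r/2\rfloor\le d$ components. Thus $S$ has a convex interface of dimension $d$ at every link.

### 3.4 Properties of the Proposed Approach

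**Theorem 3.1 (Exact threshold).** *Consider $\Sigma(K,q,h,J)$ and $1\le j\le J$.*

1. *Let $d<\ell$. Suppose that, for every $i<j$, the section $S_{iL}$ of a tube has a convex interface of dimension $d$ at the middle link of stage $i$. Then*
$$\sup_{z\in S_{jL}}\|X_j\|\ge\delta\gamma^{j-1}.$$
2. *For $0\le d\le\ell$, there is a periodic tube with $g=0$ and convex interfaces of dimension $d$ at all links, in which the states of each stage $j$ are bounded by $\delta K^{\lceil(j-1)(1-d/\ell)\rceil}$. It is constant for $d=0$ and $d=\ell$.*

*In particular, $\delta_\infty=1$, $\Lambda_d\ge\gamma^{J-1}$ for $d<\ell$, and $\Lambda_d=1$ for $d\ge\ell$.*

**Proof:**

*i) Lower bound.* Put $\omega_i=\operatorname{vol}(\operatorname{conv}P_i-\operatorname{conv}P_i)$. Lemma 3.1 and Brunn–Minkowski give $\omega_1\ge(4\delta)^\ell$.

For $i<j$, the set $\{(v,m):v\in F_m\}$ at stage $i$ is convex and projects onto $P_i$. Take any full-dimensional polytope $P\subset P_i$. Lift its vertices to this set, and let $R$ be the convex hull of the lifts. By Lemma 3.1, the set $P'$ of Lemma 3.2 lies in $P_{i+1}$. Hence $\omega_{i+1}\ge\gamma^\ell\operatorname{vol}(P-P)$.

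Exhausting the interior of $P_i$ by polytopes gives $\omega_{i+1}\ge\gamma^\ell\omega_i$. The claim follows because $\omega_j\le(4\sup_{v\in P_j}\|v\|)^\ell$.

*ii) Upper bound.* At time $k$, give the pair $(x_{j,p},\tilde x_{j,p})$ the label $\tau=k-(j-1)L-p$. A sample keeps its label as it moves. Call $\tau$ *checked in stage $j$* if $(\tau+jd)\bmod\ell<d$. Let $s(\tau,j)$ be the number of stages before $j$ in which it is not checked. Define $S_k$ by

$$|y^i|\le\delta,\qquad |x_{j,p}|,|\tilde x_{j,p}|\le\delta K^{s(\tau,j)},\qquad x_{j,p}=\tilde x_{j,p}\ \text{ if }\tau\text{ is checked in stage }j.$$

Recombination leaves a checked sample unchanged and multiplies the bound on an unchecked one by at most $K$. Hence this is a tube.

A link separates at most $\ell$ pairs, with consecutive labels, and at most $d$ of them are checked. Their common values form a convex interface. The number of stages before $j$ in which $\tau$ is checked is

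$$\left\lfloor\frac{\tau+(j-1)d}{\ell}\right\rfloor-\left\lfloor\frac\tau\ell\right\rfloor\ge\left\lfloor\frac{(j-1)d}\ell\right\rfloor,$$

which gives the stated bound. For $d=0$ no label is checked, and for $d=\ell$ all are, so the tube is then constant.

Finally, $y^1$ ranges over an interval of length $2\delta$, so $\delta_\infty\le1$. The case $d=\ell$ attains this value. $\square$

By (5), the per-stage growth rates in the two parts differ by a factor of at most $2K/(K-1)$.

**Theorem 3.2 (Worst-case loss).** *Let $K\ge2$, $n\ge4$, $M\ge1$ and $d\ge0$, and put $T=nM/(n+d)$. Then*

$$K^{T/288-1}\ \le\ \sup_{\mathcal C(M,n,K)}\Lambda_d\ \le\ 2K^{2T}.$$

**Proof:**

*i) Lower bound.* Take $q=n-3\ge n/4$ and $h=\lfloor12d/q\rfloor+1$. Then $\ell>12d$ and $h\le48(n+d)/n$. Put $J=\lfloor M/(2h)\rfloor$, so that $J>T/96-1$.

If $J=0$, the claimed bound is below $1$ and holds trivially. Otherwise, Theorem 3.1 and (6) give

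$$\Lambda_d\ge K^{(J-1)/3}\ge K^{T/288-2/3}.$$

*ii) Upper bound.* Suppose the unit box contains an RPI set for the level $\delta'$, and let $z_0$ be a point of that set. All responses from $\Phi^kz_0$ with $g=0$ and $\|w\|\le\delta'$ stay in the box. Letting $k\to\infty$ shows that the responses from rest do too. By linearity, the response from rest to any disturbance bounded by $\delta$ is bounded by $\delta/\delta_\infty$.

This applies to disturbances acting only within one cluster. Superposition and condition 3 of Assumption 2.1 then give $\eta_c\le K\eta_{c-1}+\delta/\delta_\infty$ in Algorithm 1. Since $K\ge2$,

$$\eta_c\le2K^{c-1}\delta/\delta_\infty\le2K^{M/r}\delta/\delta_\infty.$$

Thus $\Lambda_d\le2K^{M/r}$, and $r\ge(n+d)/(2n)$ completes the proof. $\square$

For fixed $K$, a worst-case loss bounded independently of $M$ therefore requires $d=\Omega(nM)$ as $M\to\infty$. This is a constant fraction of the dimension of the whole plant.

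**Theorem 3.3 (Nonconvex sets).** *Consider $\Sigma(K,q,h,J)$.*

1. *If the sections of a tube lie in the unit box and have $B$-bit interfaces at the middle links, then $\delta\le(K2^{-B/\ell})^{-(J-1)}$.*
2. *If an RPI set lies in the unit box and has continuous interfaces of dimension $d$ at the middle links, and $(J-1)d<\ell$, then $\delta\le K^{-(J-1)}$.*

**Proof:**

*i) Digital interfaces.* The set $\overline{P_j}$ is the union of at most $2^B$ compact sets $\overline{F_m}$. One of them has volume at least $2^{-B}\operatorname{vol}(\overline{P_j})$. By Lemma 3.1, $a\overline{F_m}-b\overline{F_m}\subset\overline{P_{j+1}}$. Brunn–Minkowski gives

$$\operatorname{vol}(\overline{P_{j+1}})\ge K^\ell2^{-B}\operatorname{vol}(\overline{P_j}).$$

Iterate from $\operatorname{vol}(\overline{P_1})\ge(2\delta)^\ell$ and use $\operatorname{vol}(\overline{P_J})\le2^\ell$.

*ii) Continuous interfaces.* Let $S$ be the set, and let $\mu_j$ be its map at the middle link of stage $j$. Let $A_1$ be the boundary of $[-\delta,\delta]^\ell$. We construct closed symmetric sets $A_j\subset A_1$ and continuous maps $Z_j:A_j\to S$ such that $Z_j(v)$ has $X_j=\tilde X_j=K^{j-1}v$.

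For $Z_1(v)$, run $L$ steps from a fixed point of $S$ with $g=0$. Use the disturbances that write $v$ into $X_1$, and zero disturbance at the other times.

Given $Z_j$ with $j<J$, put

$$f_j(v)=\mu_j(Z_j(v))-\mu_j(Z_j(-v)),\qquad A_{j+1}=\{v\in A_j:f_j(v)=0\}.$$

For $v\in A_{j+1}$, the state with the upstream part of $Z_j(-v)$ and the downstream part of $Z_j(v)$ lies in $S$. Let $Z_{j+1}(v)$ be its image under $\Phi^L$. This map is continuous, and (3) gives $X_{j+1}=\tilde X_{j+1}=K^jv$.

Extend each $f_j$ continuously to $A_1$ by Tietze's theorem and take the odd part, which leaves it unchanged on $A_j$. Since $(J-1)d<\ell$, Borsuk–Ulam gives a common zero $v$ of the extensions. This point belongs successively to $A_2,\dots,A_J$. Hence $1\ge\|Z_J(v)\|\ge K^{J-1}\delta$. $\square$

These bounds can be expressed in terms of $M$ with $q=1$, that is, with subsystems of order four. For $B\ge1$, choose $\ell=\lceil2B/\log_2K\rceil$ and $J=\lfloor M/(2\ell)\rfloor$. For $d\ge1$, choose $J=\lfloor\sqrt{M/(2d)}\rfloor$ and $\ell=dJ$. Whenever $J\ge1$, the two parts give, respectively,

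$$\delta\le K^{1-M/(4\ell)},\qquad\delta\le K^{2-\sqrt{M/(2d)}}.$$

Now consider a time-invariant governor with fixed requested set-points. Subsystem $i$ may keep a memory $\xi^i$, such as its previous reference and stored plans. Let $\mathbb F$ be the set of $(z,\xi)$ at which the online problem is feasible. Call the governor *recursively feasible* if $\mathbb F\ne\emptyset$ and, from every point of $\mathbb F$ and for every $\|w\|\le\delta$, the successor lies in $\mathbb F$ and satisfies $\|z\|\le1$.

**Theorem 3.4 (Recursive feasibility).** *Let a governor for $\Sigma(K,q,h,J)$ be recursively feasible.*

1. *Suppose feasibility means solvability of constraints that are jointly convex in the states, memories and decision variables, each constraint being assigned to a subsystem. Suppose at most $d<\ell$ scalar variables occur on both sides of any link, where a state always counts as occurring at its own subsystem. Then $\delta\le\gamma^{-(J-1)}$.*
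2. *Suppose feasibility means acceptance by all subsystems in a deterministic protocol along the chain, in which subsystem $i$ starts from $(z^i,\xi^i)$. Suppose each link has at most $2^B$ possible transcripts per time step. Then $\delta\le(K2^{-B/\ell})^{-(J-1)}$.*

**Proof:** The set $S=\{z:\|z\|\le1,\ (z,\xi)\in\mathbb F\text{ for some }\xi\}$ is nonempty and is a constant tube.

In the first case, let $m$ list the variables that occur on both sides of a link. Once $m$ is fixed, the upstream and downstream constraints are independent. The set of compatible pairs $(z,m)$ is a linear image of a convex set. Hence $S$ has convex interfaces of dimension $d$, and Theorem 3.1 applies.

In the second case, let $m$ be the transcript on the link. Take two accepted configurations with this transcript, and combine the upstream part of one with the downstream part of the other. By induction on the messages, each side behaves as before, so the combination is accepted with the same transcript. Projecting out the memories and intersecting with the box gives a $B$-bit interface of $S$. Theorem 3.3 applies. $\square$

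**Remark 3.1 (Attenuation).** Multiplying each $v_j$, $j\ge1$, by $\theta\in(1/\gamma,1)$ amounts to rescaling the registers of stage $j$ by $\theta^{j-1}$, which preserves interfaces. The true response then decays geometrically along the cascade, while the lower bound $\delta(\theta\gamma)^{j-1}$ still grows.

**Remark 3.2 (One cascade for all $d$).** Take $q=1$ and give stage $j$ the parameter $\ell_j=2^p$, where $4^p$ is the largest power of $4$ dividing $j$. The first $J$ stages contain at most $4J$ subsystems. For $d\ge1$, the stages with $12d\le\ell_j<24d$ have a common value of $\ell_j$ and density $\Omega(d^{-2})$. The other stages only add a delay to (3). The proof of Theorem 3.1 therefore gives $\Lambda_d\ge K^{\Omega(M/d^2)}$ as $M\to\infty$, for the first $M$ subsystems of this single infinite cascade.

## 4. Case Study

### 4.1 Description

Take $K=9$, $q=1$, $h=10$ and $J=10$. The cascade has $200$ subsystems of order four, with $\ell=10$ and $v_j=5x_{j,L}-4\tilde x_{j,L}$. From rest, the constraints hold for any $\delta\le1$ provided that $|g^1|\le1-\delta$ and $|g^i|\le1$ for $i>1$.

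### 4.2 Results

Choosing $\rho=1/32$ in (4) gives $\gamma>6.8\cdot2^{-d/2}$. Table 1 evaluates Theorem 3.1, with the decimal entries rounded upward.

*Table 1. Disturbance levels for which the unit box contains a tube with convex interfaces of dimension $d$.*

| $d$ | Necessary | Sufficient |
|---|---|---|
| 0 | $\delta\le9^{-9}\approx2.6\cdot10^{-9}$ | $\delta\le9^{-9}$ |
| 1 | $\delta\le7.4\cdot10^{-7}$ | $\delta\le9^{-9}$ |
| 2 | $\delta\le1.7\cdot10^{-5}$ | $\delta\le9^{-8}$ |
| 3 | $\delta\le3.8\cdot10^{-4}$ | $\delta\le9^{-7}$ |
| 4 | $\delta\le8.5\cdot10^{-3}$ | $\delta\le9^{-6}$ |
| 10 | $\delta\le1$ | $\delta\le1$ |

### 4.3 Discussion

- The steady-state tightening in [1] needs a product of local RPI sets inside the constraints. It is therefore subject to the row $d=0$ for every prediction horizon.
- For fixed subsystem order, a jointly convex scheme that shares neighbor predictions over a horizon $N$ has $d=O(N)$. By Theorem 3.4, with the parameters of Theorem 3.2, its worst-case loss is $K^{\Omega(M/N)}$ as $M/N\to\infty$. A bounded loss needs a horizon proportional to the length of the cascade.
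- The results are worst-case statements and rely on cancellation between the two routes. If $\Phi$ and $\Omega$ are entrywise nonnegative, the box with half-widths $\delta(I-\Phi)^{-1}\Omega\mathbf1$ is RPI and $\Lambda_0=1$.
- The bounds concern guarantees that hold from every feasible state. They do not restrict a scheme that promises safety only from a known initial state. Such a scheme can compute exact margins from impulse responses, and in this example it only has to clip the references.

## 5. Conclusions

For string-stable chains with $n\ge4$ and $K\ge2$, convex RPI sets that share $d$ variables per link have worst-case loss $K^{\Theta(nM/(n+d))}$, up to a bounded term in the exponent. Clustering the sequential construction of [1] attains this order. Other convex shapes, other shared variables and time-varying tubes cannot improve it. An exponential lower bound also holds for digital interfaces without convexity.

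The constants in the exponent of Theorem 3.2 have not been optimized. For nonconvex sets with continuous interfaces, only an exponent of order $\sqrt{M/d}$ has been proved, and whether $M/d$ also holds there remains open.

## References

[1] S. Aghaei, A. Daeichian, V. Puig. Hierarchical decentralized reference governor using dynamic constraint tightening for constrained cascade systems. *Journal of the Franklin Institute* 357(17):12495–12517, 2020.

[2] E. Garone, S. Di Cairano, I. Kolmanovsky. Reference and command governors for systems with constraints: A survey on theory and applications. *Automatica* 75:306–328, 2017.

[3] P. Nilsson, N. Ozay. Synthesis of separable controlled invariant sets for modular local control design. arXiv:1510.02990.

[4] S. V. Raković, B. Kern, R. Findeisen. Practical set invariance for decentralized discrete time systems. *49th IEEE Conference on Decision and Control*, 3283–3288, 2010.

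[5] C. Conte, C. N. Jones, M. Morari, M. N. Zeilinger. Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. *Automatica* 69:117–125, 2016.

[6] G. Darivianakis, A. Eichler, J. Lygeros. Distributed model predictive control for linear systems with adaptive terminal sets. arXiv:1803.07651.

[7] A. Aboudonia, G. Banjac, A. Eichler, J. Lygeros. Online computation of terminal ingredients in distributed model predictive control for reference tracking. arXiv:2207.09216.

[8] S. van Dijk, W. P. M. H. Heemels, P. Chanfreut Palacio. Online adaptive clustering in robust distributed model predictive control. arXiv:2611.13923.

[9] C. Amo Alonso, J. S. Li, N. Matni, J. Anderson. Distributed and localized model predictive control. Part II: Theoretical guarantees. arXiv:2203.00780.

[10] B. Hernandez, P. Baldivieso, P. Trodden. Distributed MPC: Guaranteeing global stability from locally designed tubes. arXiv:1611.00586.

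[11] G. N. Nair, F. Fagnani, S. Zampieri, R. J. Evans. Feedback control under data rate constraints: An overview. *Proceedings of the IEEE* 95(1):108–137, 2007.

[12] C. Kawan, J.-C. Delvenne. Network entropy and data rates required for networked control. arXiv:1409.6037.

[13] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[14] K. Mount, S. Reiter. The informational size of message spaces. *Journal of Economic Theory* 8:161–192, 1974.

[15] B. Klartag. Convex geometry and waist inequalities. *Geometric and Functional Analysis* 27:130–164, 2017.

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[17] T. Kato. *Perturbation Theory for Linear Operators*. Second edition, Springer, 1976.

[18] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
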